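\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathbf{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Delay Optimal Mutual Information Accumulation near Capacity over Multi-Antenna and Discrete Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the service delay of a power constrained fading link whose states need not be ordered from worst to best. The states are i.i.d.\ over long slots and reach the source one slot late. Any code may be used, provided that packets are admitted and delivered in order, at times determined by the states. For three classes of channels, we show that the least average delay at a gap $\epsilon$ from ergodic capacity is $(1+o(1))\log(1/\epsilon)/\kappa$, and we determine $\kappa$. For discrete channels with two tail conditions and an optimal input of full support, $\kappa$ is a logarithmic average of strong data processing ratios. For Gaussian fading matrices of full column rank, $\kappa$ is the ergodic rate of the best single stream under linear MMSE reception. For i.i.d.\ Rayleigh fading with at least twice as many transmit as receive antennas, $\kappa$ is given by a normalized trace. For the remaining i.i.d.\ Rayleigh configurations, our bounds on $\kappa$ differ by less than $0.58$ nats. The delays are approached by an online algorithm with two coding layers.
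\end{abstract}

\section{Introduction}
Consider a source that sends a long sequence of packets over a channel whose state changes in every slot. The source has an average power budget and learns each state only when the slot is over. The receiver stores what it hears and decodes a packet once it has accumulated enough mutual information. Wei and Neely \cite{WN} minimize the average service delay of such a link when packets are coded one at a time. That rule discards the unused part of the last slot of each packet, and it leaves open what delay is possible when the code is also ours to choose.

We seek the least service delay $\theta^*(\epsilon)$ among codes whose throughput is within $\epsilon$ of the ergodic capacity. Our main interest is in links with several antennas or subcarriers. Two difficulties arise: (i) A code may mix all packets in service, so there is no renewal structure. (ii) One channel matrix can be better than another in one direction and worse in a second. A single slot is then a non-degraded broadcast channel with infinitely many receivers, for which optimal codes are unknown \cite{TSS}.

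We get around both difficulties by using the fact that a code near capacity must produce nearly i.i.d.\ outputs in almost every state. This limits the fraction of a packet's remaining uncertainty that one slot can remove. We compute the limit jointly over the states, and we give an algorithm that meets it.

The closest prior work is on hybrid ARQ \cite{CT} with delayed state information. Popovski \cite{Pop} sends a bin index of the previous slot together with new data and decodes backwards. Trillingsgaard and Popovski \cite{TP} prove, under a condition that includes scalar Rayleigh fading, that this is optimal among constant power protocols that decode all pending data at once. For Rayleigh fading, their formula gives a gap of order $1/(T\log T)$ at mean decoding time $T$. Works \cite{SKDR,Jabi,SS} let several packets share a slot by time division or superposition and optimize within these families. None of these works gives a converse for general codes.

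Our contribution is to prove that $\theta^*(\epsilon)\sim\log(1/\epsilon)/\kappa$, with an explicit $\kappa$, in the three cases below. Throughout, the slot length tends to infinity first, and packets are admitted and delivered in order at times determined by the states. Logarithms are natural.

First, let $W_S$ be a discrete channel with random state $S$ and optimal input law $P^\star$. Suppose that $P^\star$ has full support and that the channel is always noisy but occasionally almost noiseless, in the sense of Assumption~\ref{as:disc}. Then $\kappa$ equals
\begin{equation}\label{k1}
\kappa_1=\sup_{Q\ne P^\star}\E\left[-\log\left(1-\frac{D(QW_S\|P^\star W_S)}{D(Q\|P^\star)}\right)\right].
\end{equation}
Second, let $H$ be a Gaussian fading matrix of full column rank, with optimal input covariance $\Sigma$. Then $\kappa$ equals
\begin{equation}\label{k2}
\kappa_2=\max_{\|v\|=1}\E\left[-\log\left(v^*(\Id+\Sigma^{1/2}H^*H\Sigma^{1/2})^{-1}v\right)\right].
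\end{equation}
Third, take i.i.d.\ Rayleigh fading with power $\beta$, $r$ receive antennas and $m\ge2r$ transmit antennas. Then $\kappa$ equals
\begin{equation}\label{k3}
\kappa_3=\E\left[-\log\left(\tfrac1r\tr\,(\Id+\tfrac{\beta}{m}HH^*)^{-1}\right)\right].
\end{equation}
In this last case two independent states are almost surely incomparable, and the converse needs an additional geometric argument. For $r<m<2r$ we obtain only bounds.

Several of our tools are borrowed. Binning with backward decoding is from \cite{Pop}. The output statistics of good codes are studied in \cite{SV}. The ratio in \eqref{k1}, its tensorization, and its realization by a rare auxiliary event belong to the theory of strong data processing \cite{AG,AGKN}. Lemma~\ref{lem:gauss} follows Lehec's proof of the Brascamp--Lieb inequality \cite{Lehec}.

\section{Problem Formulation}
Slot $t\in\{0,1,\ldots\}$ consists of $n$ uses of a memoryless channel $W_{S(t)}$. The states $S(t)$ are i.i.d.\ with a known law. The receiver knows $S(t)$, and the source learns it at the end of slot $t$. An input symbol $x$ uses power $\chi(x)\ge0$, and the budget is $\beta>0$. Let $P^\star$ maximize the expected mutual information subject to $\E\chi(X)\le\beta$. Let $C(s)$ be the mutual information of $P^\star$ over $W_s$, and let $\bar C=\E C(S)>0$ be the ergodic capacity. One of the following two assumptions is always in force.

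\begin{assumption}[Discrete channel]\label{as:disc}
The input and output alphabets are finite, and $P^\star$ has full support. Let $a(s)$ be the smallest entry of $W_s$. Let $e(s)$ be the least maximal error probability of a deterministic rule that guesses one input symbol from its output. Then $\E\log(1/a(S))<\infty$, and there is $c_0\ge1$ with $\Pr[e(S)\le u]\ge u^{c_0}$ for all $u\in(0,1/2]$.
\end{assumption}

\begin{assumption}[Gaussian channel]\label{as:gauss}
The state is a complex $r\times m$ matrix $H$. The output is $Y=HX+Z$ with $Z\sim\mathcal{CN}(0,\Id)$, and $\chi(x)=\|x\|^2$. The law of $H$ is a nondegenerate Gaussian, with any mean, on some linear space of matrices.
\end{assumption}

Assumption~\ref{as:gauss} covers correlated Rayleigh and Rician fading, and block diagonal matrices model subcarriers. Under it, $P^\star=\mathcal{CN}(0,\Sigma)$ for some $\Sigma$, and $\Sigma=(\beta/m)\Id$ when $H$ has i.i.d.\ $\mathcal{CN}(0,1)$ entries \cite{Tel}. We write $\|H\|$ for the operator norm.

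Under either assumption there is $\mu\ge0$ such that
\begin{equation}\label{kkt}
\E\,D\big(W_S(\cdot|x)\,\|\,P^\star W_S\big)\le\bar C+\mu(\chi(x)-\beta)\quad\text{for all }x.
\end{equation}
For discrete channels this is the Kuhn--Tucker condition for $P^\star$. For Gaussian channels the left side equals $\bar C+x^*\Gamma x-\tr(\Gamma\Sigma)$, where $\Gamma=\E[H^*(\Id+H\Sigma H^*)^{-1}H]$ is the gradient of the objective at $\Sigma$. Optimality gives $\tr(\Gamma\Sigma)=\beta\|\Gamma\|$, so $\mu=\|\Gamma\|$ works.

The source has an unlimited supply of packets $f=1,2,\ldots$. Their lengths $L[f]$, in units of $n$ nats, form a fixed sequence in $[L_{\min},L_{\max}]$ with $L_{\min}>0$. Put $\Lambda_f=L[1]+\cdots+L[f]$. The history $\mathcal H(t)$ consists of $S(0),\ldots,S(t-1)$ and an independent random seed. A \emph{schedule} specifies three finite functions of $\mathcal H(t)$:
\begin{itemize}
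\item the number $N(t)$ of packets admitted up to and including slot $t$;
\item the number $F(t)\le N(t-1)$ of packets delivered before slot $t$, with $F(0)=0$;
\item the power $P(t)$.
\end{itemize}
Both $N(t)$ and $F(t)$ are nondecreasing.

In a \emph{code} of slot length $n$, the packets $M_1,M_2,\ldots$ are independent, and $M_f$ is uniform on $\lceil e^{n(1-\nu_n)L[f]}\rceil$ values. The two ends share independent randomness $\Omega$. The input $X(t)$ is any function of $M_1,\ldots,M_{N(t)}$, $\Omega$ and $\mathcal H(t)$ whose expected power per symbol, given $\mathcal H(t)$, is at most $P(t)$. Before slot $t$, the receiver estimates $M_1,\ldots,M_{F(t)}$ from $\Omega$, $\mathcal H(t)$ and its past outputs. A schedule is \emph{achievable} if there are codes with $n\to\infty$ and $\nu_n\to0$ whose error probability tends to zero for each $t$. Our lower bound remains valid if the source also sees the outputs of all earlier slots.

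The amount of data in service during slot $t$ is $B(t)=\Lambda_{N(t)}-\Lambda_{F(t)}$. Define
\[
\bar B=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E B(t),\qquad
\lambda=\liminf_{T\to\infty}\frac1T\E\Lambda_{F(T)}.
\]
Following Little's law, we call $\bar B/\lambda$ the average service delay. It weights each packet by its length. For equal packets served one at a time, it is the mean frame length minimized in \cite{WN}. Let $\theta^*(\epsilon)$ be the value of the following problem over achievable schedules:
\begin{align}
\inf~~&\bar B/\lambda\nonumber\\
\text{s.t.}~~&\lambda\ge\bar C-\epsilon,\qquad
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E P(t)\le\beta.\label{constraints}
\end{align}

We write $\ell=\log(1/\epsilon)$ and $\varphi(y)=-\log(1-y)$, with $\varphi(y)=\infty$ for $y\ge1$. The function $\varphi$ is convex. Its truncation $\varphi_A=\min\{\varphi,A\}$ is nondecreasing and $e^A$-Lipschitz.

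\section{An Online Algorithm}
The algorithm keeps several packets in service. One coding layer is divided among them in proportion to the information that each still lacks. A second layer, which depends on all of them, uses the rest of the slot's mutual information.

\subsection{Proposed algorithm}
Choose an auxiliary variable $U$ jointly distributed with $X\sim P^\star$. It is finite valued under Assumption~\ref{as:disc} and jointly Gaussian with $X$ under Assumption~\ref{as:gauss}. Let $I_U(s)=I(U;Y|S=s)$. Choose $R<\infty$ with $I_U(s)\le R$ for all $s$, put $\eta(s)=I_U(s)/R$, and suppose $\E\eta(S)>0$.

Fix $k_0\ge1$ with $\Pr[\eta(S)\ge1/k_0]>0$. For $\epsilon\le R$, put $\delta=\epsilon/(2k_0)$. Let $b$ be the smallest number with $b\ge R$ and $\E(C(S)-b)^+\le\epsilon/2$. All exponential moments of $C(S)$ are finite, so $b=o(\ell)$.

The algorithm stores \emph{residuals} $0=x_0\le x_1\le\cdots\le x_N$, starting from $N=0$. The residual $x_f$ is the information still needed to decode the first $f$ packets. Each slot has three steps.
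\begin{itemize}
\item While $x_N<b$, admit a packet: set $x_{N+1}=x_N+L[N+1]$ and increase $N$.
\item Give the first $f$ packets a fraction
\[
p_f=\min\left\{1,\ \frac{x_f+k_0\min\{x_f,\delta\}}{R}\right\}
\]
of the layer $U$, and transmit with $P(t)=\beta$. Note that $p_0=0$ and $p_N=1$.
\item On learning the state $s$, set $\iota_j=p_jI_U(s)$ for $j<N$ and $\iota_N=C(s)$. Replace each $x_f$ by
\begin{equation}\label{update}
x_f'=\min_{j\ge f}(x_j-\iota_j)-\min_{j\ge0}(x_j-\iota_j).
\end{equation}
Deliver every packet $f$ with $x'_f=0$.
\end{itemize}

\subsection{Realizing the update by a code}
\begin{lemma}\label{lem:code}
The schedule produced by the algorithm is achievable.
\end{lemma}

The proof uses superposition coding and random binning, and is given in Appendix~\ref{app}. We make no claim about the computational cost of decoding.

\section{Performance Analysis}
We first bound the delay of the algorithm. We then reduce the lower bound for all codes to a problem about one slot, and bound the value of that problem for each class of channels.

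\subsection{Delay of the proposed algorithm}
\begin{lemma}\label{lem:upper}
For fixed $U$ and $R$, the algorithm satisfies \eqref{constraints} and
\[
\limsup_{\epsilon\to0}\frac{\bar B/\lambda}{\ell}\le\frac1{\E\varphi(\eta(S))}.
\]
\end{lemma}
\begin{IEEEproof}
For $j<N$ we have $x_j-\iota_j\ge-k_0\delta=-\epsilon/2$, and $x_0-\iota_0=0$. Thus \eqref{update} gives
\begin{equation}\label{total}
\min\{C(s)-\epsilon/2,\ b\}\le x_N-x_N'\le C(s).
\end{equation}
Since $C(s)\ge I_U(s)$, it also gives
\[
x_f'\le\max_{i\le f}\big\{x_f-x_i-(p_f-p_i)R\eta(s)\big\}.
\]
Let $y=\min\{x_f,R/2\}$. If $x_i\ge y$, the $i$th term is at most $x_f-y$. Otherwise $(p_f-p_i)R\ge y-x_i$, and the term is at most $x_f-\eta(s)y$. Hence
\begin{equation}\label{shrink}
x_f'\le x_f-\eta(s)\min\{x_f,R/2\}.
\end{equation}
If $x_f\le\delta$, then $(p_f-p_i)R=(1+k_0)(x_f-x_i)$, so $x_f'=0$ whenever $\eta(s)\ge1/k_0$.

A packet is admitted with residual at most $b+L_{\max}$. By \eqref{shrink} and the elementary renewal theorem, the residual falls to $R/2$ in expected time $O(b+L_{\max})=o(\ell)$. After that, its logarithm falls by at least $\varphi(\eta(S(t)))$ in each slot. Once it is below $\delta$, delivery takes expected time $O(1)$. The renewal theorem therefore bounds the expected service time of every packet, given the history at its admission, by a number $\theta_0$ with $\limsup\theta_0/\ell\le1/\E\varphi(\eta(S))$.

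The admitted data equal $x_N$ plus all earlier decreases of $x_N$. By \eqref{total},
\[
(\bar C-\epsilon)t\le\E\Lambda_{N(t)}\le\bar Ct+b+L_{\max}.
\]
Consequently $\sum_{t<T}\E B(t)\le\theta_0(\bar CT+b+L_{\max})$, and $\bar B\le\theta_0\bar C$. For any $\zeta\in(0,1)$ and all large $T$, some $t\in[(1-\zeta)T,T]$ has $\E B(t)$ bounded independently of $T$. Since $\Lambda_{F(T)}\ge\Lambda_{N(t)}-B(t)$, we get $\lambda\ge\bar C-\epsilon$.
\end{IEEEproof}

\subsection{Divergence profiles}
Let $X$ be a random input block of any length $n$ with finite expected power. Let $V$ be any side variable, and let $Y_s$ be the output of $X$ in state $s$. A \emph{profile} is a function of the form
\begin{equation}\label{profile}
q(s)=c\,\E\,D\big(P_{Y_s|V}\,\|\,(P^\star W_s)^{\otimes n}\big),\qquad c\ge0,
\end{equation}
where the expectation is over $V$. The pair $(V,X)$ is the same for all $s$. The next three lemmas relate the values of one profile at different states.

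Let $\mathcal N$ denote the law of a matrix with i.i.d.\ $\mathcal{CN}(0,1)$ entries, and write $\mathcal D(\xi|V)=\E D(P_{\xi|V}\|\mathcal N)$.

\begin{lemma}\label{lem:gauss}
Let $\xi$ be a random $k\times n$ matrix with $\mathcal D(\xi|V)<\infty$. There is a $k\times k$ matrix $\varrho\succeq0$ with $\tr\varrho=\mathcal D(\xi|V)$ such that
\[
\mathcal D\big(\mathsf A\xi+(\Id-\mathsf A\mathsf A^*)^{1/2}Z\,\big|\,V\big)\le\tr(\mathsf A\varrho\mathsf A^*)
\]
for every matrix $\mathsf A$ with $k$ columns and $\|\mathsf A\|\le1$. Here $Z\sim\mathcal N$ is independent of $(\xi,V)$.
\end{lemma}
\begin{IEEEproof}
We use F\"ollmer's representation of entropy \cite[Proposition~1 and Theorem~2]{Lehec}. Let $\mathsf B$ be a Brownian motion normalized so that $\mathsf B_1\sim\mathcal N$. For every adapted drift $u$, the divergence of $\mathsf B_1+\int_0^1u_\tau d\tau$ from $\mathcal N$ is at most $\E\int_0^1\tr(u_\tau u_\tau^*)d\tau$. Moreover, every law of finite divergence has such a representation with equality, on some filtered space.

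For each value of $V$, represent $\xi$ with equality, and put $\varrho=\E\int_0^1u_\tau u_\tau^*d\tau$, averaged also over $V$. If $\mathsf B'$ is an independent Brownian motion, then $\mathsf A\mathsf B+(\Id-\mathsf A\mathsf A^*)^{1/2}\mathsf B'$ is a Brownian motion in the joint filtration. Apply the inequality to it with drift $\mathsf Au$.
\end{IEEEproof}

\begin{lemma}\label{lem:disc}
Under Assumption~\ref{as:disc}, let $q$ be a profile and let $e(s')\le u\le1/16$. Let $\Psi$ be the square channel formed by $W_{s'}$ and its best guessing rule. There is a finite measure $\omega$ on input laws such that $\int D(Q\Psi\|P^\star\Psi)\,d\omega(Q)\le q(s')$ and, for every $s$ with $a(s)\ge8u$,
\[
q(s)\le\int D(QW_s\|P^\star W_s)\,d\omega(Q)\le(1-a(s))\,q(s').
\]
\end{lemma}
\begin{IEEEproof}
In the maximum row sum norm, $\|\Psi-\Id\|\le2u$, so $\|\Psi^{-1}-\Id\|\le4u$. Hence $\Psi^{-1}W_s$ is a stochastic matrix with entries at least $a(s)/2$. Its rows have a common part of mass at least $a(s)$. By convexity, it contracts divergence by the factor $1-a(s)$.

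Let $\hat X$ be the output of $X$ through $\Psi$. Let $Q_i$ be the conditional law of $X_i$ given $(V,\hat X_1,\ldots,\hat X_{i-1})$. Let $\omega$ be $c$ times the sum of the distributions of $Q_1,\ldots,Q_n$. The chain rule and data processing give the first claim.

Now generate $Y_s$ from $\hat X$ through $\Psi^{-1}W_s$, and expand \eqref{profile} by the chain rule. Conditioning on the past of $\hat X$ in place of the past of $Y_s$ can only increase each term. This gives the left inequality, and the contraction gives the right one.
\end{IEEEproof}

The next lemma pairs each state with a better one that is not too unlikely.

\begin{lemma}\label{lem:better}
There are a function $\pi(s)\in(0,1)$ with $\E\log(1/\pi(S))<\infty$ and a random state $S^+$, drawn given $S$, such that for all profiles $q$ and all measurable $w\ge0$,
\[
q(s)\le(1-\pi(s))\,\E[q(S^+)|S=s],\qquad \E[\pi(S)w(S^+)]\le\E w(S).
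\]
\end{lemma}
\begin{IEEEproof}
Under Assumption~\ref{as:disc}, draw $S^+$ from the state law conditioned on $e(S^+)\le a(s)/8$. Take $\pi(s)=(a(s)/8)^{c_0}$ and use Lemma~\ref{lem:disc}.

Under Assumption~\ref{as:gauss}, take $H^+=2H$. We can generate $Y_H$ as $\frac12Y_{2H}+\frac{\sqrt3}{2}Z$. After both outputs are whitened by their covariances under $P^\star$, this is the map in Lemma~\ref{lem:gauss} with
$\mathsf A\mathsf A^*=\Id-\frac34(\Id+H\Sigma H^*)^{-1}$.
Let $p$ be the density of $H$ on its linear space, of real dimension $d$. Both inequalities hold with
\[
\pi(H)=\min\left\{\frac{3}{4(1+\beta\|H\|^2)},\ \frac{2^dp(2H)}{p(H)}\right\},
\]
the second by a change of variables. Finally, $\log(1/\pi(H))=O(1+\|H\|^2)$.
\end{IEEEproof}

\subsection{Key inequality for all codes}
Define the one-slot quantity
\begin{equation}\label{kbar}
\bar\kappa=\sup_{A>0}\ \lim_{\gamma\downarrow0}\ \sup\big\{\E\varphi_A(q(S)):\ q\text{ is a profile},\ \Pr[q(S)>1]\le\gamma\big\}.
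\end{equation}

\begin{lemma}\label{lem:lower}
If $0<\bar\kappa<\infty$, then $\liminf_{\epsilon\to0}\theta^*(\epsilon)/\ell\ge1/\bar\kappa$. The same holds with any positive upper bound on $\bar\kappa$ in its place.
\end{lemma}
\begin{IEEEproof}
Fix $\zeta\in(0,1/3)$. Choose $A$ such that $\E[1_{\{\pi(S)<e^{-A}\}}\log(2/\pi(S))]\le\zeta$. Then choose $\gamma\in(0,1/2]$ such that $\varphi(\gamma e^A)\le\zeta$ and the inner supremum in \eqref{kbar} is at most $\bar\kappa+\zeta$. Put
\[
K=\left\lfloor\frac{(1-3\zeta)\ell}{\bar\kappa+4\zeta}\right\rfloor.
\]
Take an achievable schedule that satisfies \eqref{constraints}. We first take a horizon $T$ large, and then a code with $n$ large. We measure each packet by its entropy divided by $n$. This changes all lengths by a factor that tends to one uniformly.

\emph{Step 1: The outputs are close to i.i.d.}
Let $V_t$ consist of $\Omega$ and the outputs before slot $t$. Under the conditional law given $\mathcal H(t)$, define
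\begin{align*}
h_f(t)&=\tfrac1n H(M_1,\ldots,M_f|V_t),\\
G_t(s)&=\tfrac1n I(X(t);Y_s|V_t),\\
w_t(s)&=\tfrac1n\E D\big(P_{Y_s|V_t}\|(P^\star W_s)^{\otimes n}\big),
\end{align*}
where $H(\cdot|\cdot)$ is conditional entropy. Put $G_t=G_t(S(t))$ and $J(t)=\sum_{\tau<t}G_\tau$. By the chain rule, $nJ(t)$ is the information that $V_t$ carries about all the packets. Hence
\begin{equation}\label{acct}
J(t)\le\Lambda_{N(t)},\qquad h_f(t)\ge\Lambda_f-J(t)\quad\text{for all }f.
\end{equation}
By Fano's inequality, $h_{F(t)}(t)\to0$ in probability as $n\to\infty$. With \eqref{acct} and Fatou's lemma, this gives $\liminf_n\E J(T)\ge\E\Lambda_{F(T)}$.

The sum $G_t(s)+w_t(s)$ is the average of $\E D(W_s(\cdot|X_i(t))\|P^\star W_s)$ over the $n$ symbols. Let $\bar w_t$ be the mean of $w_t(s)$ over the state law. Since $S(t)$ is independent of the past, \eqref{kkt} gives
\[
\E[G_t|\mathcal H(t)]+\bar w_t\le\bar C+\mu(P(t)-\beta).
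\]
It follows that $\lambda\le\bar C$ and that, for large $T$ and $n$,
\begin{equation}\label{waste}
\E J(T)\ge(\bar C-2\epsilon)T,\qquad\sum_{t<T+K}\E\bar w_t\le3\epsilon T.
\end{equation}
Let $w_t^+$ be $\pi(S(t))$ times the mean of $w_t(S^+)$, with $S^+$ drawn given $S(t)$. Lemma~\ref{lem:better} gives $\E w_t^+\le\E\bar w_t$.

\emph{Step 2: One slot removes a limited fraction of the uncertainty.}
Let $f$ be determined by $\mathcal H(t)$, and write $h=h_f(t)$ and $h'=h_f(t+1)$. Let $q$ be the profile of $X(t)$ with $c=1/n$ and $V=(V_t,M_1,\ldots,M_f)$. Then
\[
q(s)=w_t(s)+\tfrac1nI(M_1,\ldots,M_f;Y_s|V_t).
\]
Thus $q(s)\le h+w_t(s)$ for every $s$, and $h'\ge h-q(S(t))$.

If $h>0$ and $\bar w_t\le\gamma^2h$, put $\tilde q=q/((1+\gamma)h)$. Otherwise put $\tilde q=0$. Markov's inequality gives $\Pr[\tilde q(S(t))>1|\mathcal H(t)]\le\gamma$. Write $\pi=\pi(S(t))$ and define
\[
\xi_t=\varphi_A(\tilde q(S(t)))+\zeta+1_{\{\pi<e^{-A}\}}\log(2/\pi).
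\]
Then $\xi_t\ge0$ and $\E[\xi_t|\mathcal H(t)]\le\bar\kappa+3\zeta$. We claim that
\begin{equation}\label{key}
\bar w_t+w_t^+\le\gamma^2\pi^2h\quad\Longrightarrow\quad h'\ge he^{-\xi_t}.
\end{equation}
We may assume $h>0$. By Lemma~\ref{lem:better},
\[
q(S(t))\le(1-\pi)(h+w_t^+/\pi)\le(1-\pi)(1+\gamma^2\pi)h.
\]
So $h'\ge\pi h/2$, which proves \eqref{key} when $\pi<e^{-A}$. When $\pi\ge e^{-A}$, the same bound gives $\tilde q(S(t))\le1-e^{-A}$. Then
\[
h'/h\ge1-\tilde q(S(t))-\gamma\ge\big(1-\tilde q(S(t))\big)(1-\gamma e^A)\ge e^{-\xi_t}.
\]

\emph{Step 3: Data stay in service for $K$ slots.}
For each $t<T$, let $f$ be the first index with $\Lambda_f\ge J(t)+1$. By \eqref{acct}, $h_f(t)\ge1$. Apply Step 2 to this $f$ in the slots $\tau=t,\ldots,t+K-1$. Let $\mathcal G_t$ be the event that all of the following hold:
\begin{enumerate}
\item $\bar w_\tau+w_\tau^+\le\epsilon^{1-\zeta}$ in each of these slots;
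\item $\gamma^2\pi(S(\tau))^2\ge\epsilon^{2\zeta}$ in each of these slots;
\item $\sum_\tau\xi_\tau\le(\bar\kappa+4\zeta)K$;
\item $h_{F(t+K)}(t+K)<\epsilon$.
\end{enumerate}
Averaged over $t<T$, the first condition fails with probability at most $6K\epsilon^\zeta$, by \eqref{waste}. The second fails with probability $o(1)$ as $\epsilon\to0$, because $\log(1/\pi(S))$ is integrable and $K=O(\ell)$. For the third, the centered terms $\varphi_A(\tilde q)$ are bounded martingale differences, and the other terms are i.i.d.\ and integrable. So it also fails with probability $o(1)$. The fourth fails with arbitrarily small probability for large $n$. Hence $\sum_{t<T}\Pr[\mathcal G_t^c]=o(1)T$, uniformly over schedules.

On $\mathcal G_t$, induction with \eqref{key} shows that $h_f(\tau)\ge\epsilon^{1-3\zeta}$ for $t\le\tau\le t+K$. The fourth condition then forces $F(t+K)<f$, so $\Lambda_{F(t+K)}<J(t)+1$. By \eqref{acct},
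\[
B(t+K)\ge1_{\mathcal G_t}\sum_{k<K}G_{t+k}-1.
\]
Under Assumption~\ref{as:disc}, $G_t$ is bounded. Under Assumption~\ref{as:gauss}, $G_t\le r\log(1+\|S(t)\|^2P(t))$. In both cases $\E G_t^2=O(1+\E P(t))$. For each $k<K$, the Cauchy--Schwarz inequality and \eqref{waste} now give
\[
\sum_{t<T}\E[1_{\mathcal G_t}G_{t+k}]\ge\E J(T)-\E J(K)-o(1)T\ge(\bar C-o(1))T.
\]
Therefore $\bar B\ge K(\bar C-o(1))-1$. Divide by $\lambda\le\bar C$, let $\epsilon\to0$, and then let $\zeta\to0$.
\end{IEEEproof}

\subsection{Channels with occasional very good states}
In the next two lemmas, $A$ is fixed and $q$ is a profile with $\Pr[q(S)>1]\le\gamma$. All error terms are uniform in $q$ and in its block length.

\begin{lemma}\label{lem:k1}
Under Assumption~\ref{as:disc}, $\bar\kappa\le\kappa_1$.
\end{lemma}
\begin{IEEEproof}
We first show that $D(Q\Psi\|P^\star\Psi)/D(Q\|P^\star)\to1$ as $\Psi\to\Id$, uniformly in $Q\ne P^\star$. By compactness, it suffices to consider sequences along which $Q$ converges. If the limit differs from $P^\star$, use continuity. If it equals $P^\star$, both divergences are asymptotic to $\frac12\sum_x(Q(x)-P^\star(x))^2/P^\star(x)$.

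Fix a small $u$ and let $\gamma<u^{c_0}$. Then some state $s'$ has $e(s')\le u$ and $q(s')\le1$. The measure in Lemma~\ref{lem:disc} satisfies $\int D(Q\|P^\star)d\omega\le1+o(1)$ as $u\to0$. Let $\eta_Q(s)$ be the ratio of divergences in \eqref{k1}. Normalize $D(Q\|P^\star)d\omega(Q)$ to a probability measure $\omega'$, choosing $\omega'$ arbitrarily if the total mass is zero. Then
\[
q(s)\le\int\eta_Q(s)\,d\omega'(Q)+o(1)\qquad\text{whenever }a(s)\ge8u.
\]
Convexity of $\varphi$ gives
$\E\varphi_A(q(S))\le\kappa_1+e^Ao(1)+A\Pr[a(S)<8u]$.
Let $u\to0$.
\end{IEEEproof}

For Gaussian channels we use a slightly noisy copy of the input. For $j>0$ and an independent $\tilde Z\sim\mathcal N$, put
\begin{equation}\label{copy}
\Sigma_j=\Sigma+\Id/j,\qquad\tilde X=\Sigma_j^{-1/2}(X+\tilde Z/\sqrt j).
\end{equation}
If $\|H\|^2\le j$, then $Y_H$ can be generated by adding independent noise to $H(X+\tilde Z/\sqrt j)$. After whitening, this is the map of Lemma~\ref{lem:gauss} applied to $\tilde X$, with
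\begin{equation}\label{Amat}
\mathsf A=(\Id+H\Sigma H^*)^{-1/2}H\Sigma_j^{1/2}.
\end{equation}

\begin{lemma}\label{lem:k2}
Under Assumption~\ref{as:gauss}, if $H$ has rank $m$ almost surely, then $\bar\kappa\le\kappa_2$.
\end{lemma}
\begin{IEEEproof}
The event $H^*H\succeq j\Id$ has positive probability. If $\gamma$ is smaller than this probability, some matrix in the event has $q(H)\le1$. Its output can be degraded to $\tilde X$, so $c\,\mathcal D(\tilde X|V)\le1$. By Lemma~\ref{lem:gauss}, there is one matrix $\varrho\succeq0$ of trace one such that $q(H)\le\tr(\varrho\mathsf A^*\mathsf A)$ for all $H$ with $\|H\|^2\le j$.

As $j\to\infty$, the matrix $\mathsf A^*\mathsf A$ converges for each $H$ to
$\mathsf T=\Id-(\Id+\Sigma^{1/2}H^*H\Sigma^{1/2})^{-1}$.
Since $\varphi_A$ is bounded and Lipschitz,
$\E\varphi_A(q(H))\le\E\varphi(\tr(\varrho\mathsf T))+o(1)$,
uniformly in $\varrho$. Write $\varrho$ as a convex combination of matrices $vv^*$ with $\|v\|=1$. Convexity bounds the last expectation by $\kappa_2$.
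\end{IEEEproof}

\subsection{More transmit than receive antennas}
When $m>r$, every state reveals only an $r$-dimensional projection of the input. Lemma~\ref{lem:gauss} then gives a different matrix $\varrho$ on each subspace. The next lemma uses the overlaps between subspaces. It shows that when $m\ge2r$, favoring some directions gives no advantage over treating all of them equally.

\begin{lemma}\label{lem:sphere}
Let $2\le r\le m$, and let $g\ge0$ be a measurable function on the unit sphere of $\mathbb C^m$. Call an $r$-dimensional subspace $E$ \emph{good} if there is $\varrho\succeq0$ on $E$ with $\tr\varrho\le1$ and $g(v)\le v^*\varrho v$ for all unit $v\in E$. Suppose a uniformly random $E$ is good with probability at least $1-\gamma$. Then for a uniform unit vector $v$ and every $A'>0$,
\[
\E\varphi_{A'}(g(v))\le2\cdot4^rA'\sqrt\gamma+
\begin{cases}\log\frac r{r-1},&m\ge2r,\\[2pt]\frac1{r-1},&m<2r.\end{cases}
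\]
\end{lemma}
\begin{IEEEproof}
If $z$ is one coordinate of a uniform unit vector in $\mathbb C^k$, then $\Pr[|z|^2>y]=(1-y)^{k-1}$, so $\E\varphi(|z|^2)=1/(k-1)$. On a good subspace, convexity therefore bounds the mean of $\varphi(g)$ by $1/(r-1)$. This proves the claim for $m<2r$. For $m\ge2r$ there are two cases.

\emph{Case 1: $\Pr[g(v)>3/4]\le\sqrt\gamma$.} Draw a uniform orthonormal family of $2r$ vectors. Outside an event of probability at most $2r\sqrt\gamma+4^r\gamma$, all of them have $g\le3/4$ and any $r$ of them span a good subspace. In that case, order their values as $g_1\ge\cdots\ge g_{2r}$ and put $y=g_r$. Then $g_1+\cdots+g_r\le1$. Since $\varphi(z)\le2z$ on $[0,3/4]$, for $i\le r$ we have
\[
\varphi(g_i)-\varphi(y)=\varphi\left(\frac{g_i-y}{1-y}\right)\le\frac{2(g_i-y)}{1-y}.
\]
Summing and using convexity,
\[
\frac1{2r}\sum_{i=1}^{2r}\varphi(g_i)\le\varphi(y)+\varphi'(y)\left(\frac1r-y\right)\le\varphi\left(\frac1r\right)=\log\frac r{r-1}.
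\]
Each vector is uniform, and the exceptional event contributes at most $A'$ times its probability.

\emph{Case 2: $\Pr[g(v)>3/4]>\sqrt\gamma$.} By Markov's inequality, there is $v_0$ with $g(v_0)>3/4$ such that a uniform $E$ containing $v_0$ is good with probability at least $1-\sqrt\gamma$. Draw such an $E$, and then a uniform unit vector $w\in E$ orthogonal to $v_0$. Independently, let $z$ be one coordinate of a uniform unit vector in $\mathbb C^m$. Then $v=zv_0+\sqrt{1-|z|^2}\,w$ is uniform.

Suppose $E$ is good. Then $1-g(v)\ge\|(\Id-\varrho)^{1/2}v\|^2$. The logarithm of the norm of a complex affine function is subharmonic. Averaging over the phase of $z$ therefore gives
\[
\E\big[\varphi(g(v))\,\big|\,E,w,|z|\big]\le\varphi(|z|^2)+\varphi(w^*\varrho w).
\]
Since $v_0^*\varrho v_0>3/4$, the trace of $\varrho$ on the complement of $v_0$ is at most $1/4$. So $w^*\varrho w\le1/4$, and its mean given $E$ is at most $1/(4(r-1))$. Using $\varphi(y)\le4y/3$ on $[0,1/4]$,
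\[
\E[\varphi(g(v))|E]\le\frac1{m-1}+\frac1{3(r-1)}\le\frac2{2r-1}\le\log\frac r{r-1}.
\]
The other subspaces contribute at most $A'\sqrt\gamma$.
\end{IEEEproof}

For $m>r$, define
\begin{equation}\label{gap}
\Delta_{m,r}=\sum_{i=m-r}^{r-1}\left(\frac1i-\log\Big(1+\frac1i\Big)\right).
\end{equation}
The sum is empty when $m\ge2r$. It is always below Euler's constant, and hence below $0.58$.

\begin{lemma}\label{lem:k3}
If $H$ has i.i.d.\ $\mathcal{CN}(0,1)$ entries and $m>r$, then $\bar\kappa\le\kappa_3+\Delta_{m,r}$.
\end{lemma}
\begin{IEEEproof}
Fix $A$, $A'$ and $j$, and a profile $q$ with $\Pr[q(H)>1]\le\gamma$. For a subspace $E\subseteq\mathbb C^m$, let $\tilde X_E$ be the projection of \eqref{copy} onto $E$, in orthonormal coordinates. Put $\psi(E)=c\,\mathcal D(\tilde X_E|V)$. This is finite and nondecreasing in $E$.

Let $\sigma_1\ge\cdots\ge\sigma_r$ be the singular values of $H$, with right singular vectors $v_1,\ldots,v_r$. Let $E_k$ be the span of $v_1,\ldots,v_k$, and put $y_k=1-\psi(E_k)$, with $y_0=1$. The chain $E_1\subset\cdots\subset E_r$ is uniform and independent of the singular values. If $\sigma_r^2\ge j$, then $Y_H$ can be degraded to $\tilde X_{E_r}$, so $\psi(E_r)\le q(H)$. By independence,
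\begin{equation}\label{bad}
\Pr[y_r<0]\le\gamma':=\gamma/\Pr[\sigma_r^2\ge j].
\end{equation}

\emph{Step 1: Projections.} Fix $1\le k<r$ and condition on $E_{k-1}$. Suppose $y_{k-1}>0$. For unit $v\perp E_{k-1}$, put
\[
g(v)=\frac{\psi(E_{k-1}+\mathbb Cv)-\psi(E_{k-1})}{y_{k-1}},
\]
so that $y_k=y_{k-1}(1-g(v_k))$. Let $E\perp E_{k-1}$ have dimension $r-k+1$. Apply Lemma~\ref{lem:gauss} to $\tilde X_E$ with side variable $(V,\tilde X_{E_{k-1}})$. By the chain rule, $E$ is good for $g$ whenever $\psi(E_{k-1}+E)\le1$. So Lemma~\ref{lem:sphere} applies in dimensions $r-k+1$ and $m-k+1$. Its failure probability depends on $E_{k-1}$ and has mean at most $\gamma'$, by \eqref{bad}.

Put $\hat y_k=\max\{y_k,e^{-A'}\}$. If $y_{k-1}>0$, then $-\log\hat y_k\le-\log\hat y_{k-1}+\varphi_{A'}(g(v_k))$. Otherwise $\hat y_k=\hat y_{k-1}$. The weaker bound of Lemma~\ref{lem:sphere} is needed only when $r-k\ge m-r$, and its excess is the term $i=r-k$ of \eqref{gap}. Summing, and using concavity of the square root, gives
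\begin{equation}\label{proj}
\E\log\frac{1-k/r}{\hat y_k}\le\Delta_{m,r}+2r4^rA'\sqrt{\gamma'},\qquad0\le k<r.
\end{equation}

\emph{Step 2: General singular values.} Put $d_k=(1+\beta\sigma_k^2/m)^{-1}$ and $d_0=0$, so that $d_0\le d_1\le\cdots\le d_r\le1$. Suppose $\|H\|^2\le j$. By \eqref{Amat}, row $k$ of the whitened output, in the left singular basis, can be generated as
\[
\sqrt{t_k}\,v_k^*\tilde X+\sqrt{1-t_k}\,Z_k,\qquad t_k=1-d_k+d_k\sigma_k^2/j.
\]
Expand $q(H)$ over the rows by the chain rule. In term $k$, condition on $\tilde X_{E_{k-1}}$ in place of the earlier rows, which can only increase the term. Lemma~\ref{lem:gauss} then gives
$q(H)\le\sum_{k=1}^rt_k(y_{k-1}-y_k)$.
If also $y_r\ge0$, summation by parts gives
\begin{equation}\label{parts}
q(H)\le1-\Xi+e^{-A'}+\|H\|^2/j,\qquad
\Xi:=\sum_{k=0}^{r-1}(d_{k+1}-d_k)\hat y_k\in(0,1].
\end{equation}

Let $\bar d=\frac1r\sum_{k=1}^rd_k$, so that $\kappa_3=\E[-\log\bar d]$. The weights
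$\omega_k=(d_{k+1}-d_k)(1-k/r)/\bar d$, for $0\le k<r$, are nonnegative and sum to one. By Jensen's inequality,
\[
-\log\Xi\le-\log\bar d+\sum_{k=0}^{r-1}\omega_k\log\frac{1-k/r}{\hat y_k}.
\]
The weights are independent of the $\hat y_k$. Combining this with \eqref{bad}--\eqref{parts},
\begin{align*}
\E\varphi_A(q(H))\le{}&\kappa_3+\Delta_{m,r}+2r4^rA'\sqrt{\gamma'}\\
&+e^A\big(e^{-A'}+\E\|H\|^2/j\big)+A\big(\gamma'+\Pr[\|H\|^2>j]\big).
\end{align*}
Let $\gamma\to0$, and then let $A',j\to\infty$.
\end{IEEEproof}

\subsection{Optimal delay}
\begin{theorem}\label{thm}
As $\epsilon\to0$,
\[
\theta^*(\epsilon)=(1+o(1))\,\frac{\log(1/\epsilon)}{\kappa}
\]
in each of the following cases:
\begin{enumerate}
\item Assumption~\ref{as:disc} holds, and $\kappa=\kappa_1$.
\item Assumption~\ref{as:gauss} holds, $H$ has rank $m$ almost surely, and $\kappa=\kappa_2$.
\item The channel is Gaussian, $H$ has i.i.d.\ $\mathcal{CN}(0,1)$ entries, $m\ge2r$, and $\kappa=\kappa_3$.
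\end{enumerate}
If $H$ has i.i.d.\ $\mathcal{CN}(0,1)$ entries and $r<m<2r$, then every limit point of $\log(1/\epsilon)/\theta^*(\epsilon)$ lies in $[\kappa_3,\kappa_3+\Delta_{m,r}]$.
\end{theorem}
\begin{IEEEproof}
The constants are positive because $\bar C>0$. They are finite because $\kappa_1\le\E\log(1/a(S))$ and
\begin{equation}\label{prelog}
\kappa_2,\ \kappa_3\le\E\log(1+\beta\|H\|^2).
\end{equation}
The lower bounds on delay follow from Lemma~\ref{lem:lower} with Lemmas~\ref{lem:k1}, \ref{lem:k2} and \ref{lem:k3}. For the upper bounds, we apply Lemma~\ref{lem:upper} to an auxiliary variable with a small parameter $\tau$.

In the first case, fix $Q\ne P^\star$. Let $U=1$ with probability $\tau$, and $U=0$ otherwise. Let $X\sim Q$ given $U=1$, and $X\sim(P^\star-\tau Q)/(1-\tau)$ given $U=0$. Take $R=I(U;X)=\tau D(Q\|P^\star)+O(\tau^2)$. Since $I_U(s)\ge\tau D(QW_s\|P^\star W_s)$, we have $\liminf_{\tau\to0}\eta(s)\ge\eta_Q(s)$.

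In the second case, fix a unit vector $v$. Write $X=\Sigma^{1/2}X_0$ with $X_0\sim\mathcal{CN}(0,\Id)$. Take $U=\sqrt\tau\,v^*X_0+Z_0$ with independent $Z_0\sim\mathcal{CN}(0,1)$, and $R=\log(1+\tau)$. The MMSE of $v^*X_0$ given the output is
$e_v=v^*(\Id+\Sigma^{1/2}H^*H\Sigma^{1/2})^{-1}v$.
Hence $I_U(H)=\log\frac{1+\tau}{1+\tau e_v}$, and $\eta(H)\to1-e_v$.

For i.i.d.\ Rayleigh fading with $m>r$, let $X=U+U'$. Here $U$ and $U'$ are independent Gaussian vectors with covariances $\tau\Sigma$ and $(1-\tau)\Sigma$. With $d_k$ as in Lemma~\ref{lem:k3},
\[
I_U(H)=\sum_{k=1}^r\varphi\big(\tau(1-d_k)\big)\le R:=r\varphi(\tau),
\]
and $\eta(H)\to1-\bar d$.

In each case, let $\epsilon\to0$ and then $\tau\to0$, using Fatou's lemma. Optimizing over $Q$ or $v$ completes the proof.
\end{IEEEproof}

The formulas have simple readings. In \eqref{k2}, $-\log e_v$ is the rate of the stream $v^*X_0$ when the other streams are treated as noise. With one antenna at either end of an i.i.d.\ Rayleigh link, $\kappa=\bar C$. In general the two differ: by \eqref{prelog}, $\kappa$ grows at most like $\log\beta$ at high power, while the capacity of that link grows like $\min\{m,r\}\log\beta$.

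For parallel subcarriers, $H$ and $\Sigma$ are diagonal, and convexity gives $\kappa=\max_k\E\log(1+\Sigma_{kk}|H_{kk}|^2)$. Thus capacity is the sum of the subcarrier rates, while the delay near capacity is set by the largest one.

\appendices
\section{Proof of Lemma~\ref{lem:code}}\label{app}
\begin{IEEEproof}
Fix $\nu\in(0,1)$, let packet $f$ take $\lceil e^{n(1-\nu)L[f]}\rceil$ values, and put $\alpha_t=1-\nu2^{-t}$. Condition on the states. In slot $t$ the source holds summaries $z_1,\ldots,z_N$, where $z_f$ takes values in a set of size $\lceil e^{n\alpha_t(x_f-x_{f-1})}\rceil$. A newly admitted packet is its own summary. It fits because $\alpha_t\ge1-\nu$.

\emph{Encoding.} Positions $\lfloor np_{f-1}\rfloor+1,\ldots,\lfloor np_f\rfloor$ of the first layer carry i.i.d.\ copies of $U$. They are drawn independently for each value of $(z_1,\ldots,z_f)$. Given this layer, the input is drawn symbol by symbol from $P_{X|U}$, independently for each value of $(z_1,\ldots,z_N)$. After the slot, $z_f'$ is a uniform random hash of $(z_1,\ldots,z_f)$ into $\lceil e^{n\alpha_{t+1}(x'_f-x'_{f-1})}\rceil$ values. All tables are generated from $\Omega$, independently in each slot. The input is i.i.d.\ with law $P^\star$, so it meets the power constraint.

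\emph{Decoding one slot.} We show that $(z_1,\ldots,z_f)$ can be recovered from the slot's output and $(z_1',\ldots,z_f')$. Let $j\ge f$ attain the first minimum in \eqref{update}. For every $i<f$,
\begin{equation}\label{rate}
(x_f'-x_i')+(\iota_j-\iota_i)\ge x_j-x_i,\qquad\iota_j\ge\iota_i.
\end{equation}

For a candidate tuple and $k<N$, let $\mathcal L_k$ be the product of the likelihood ratios $P_{Y|U}/P_Y$ over the first $\lfloor np_k\rfloor$ positions. Let $\mathcal L_N$ be the product of $W_s/P_Y$ over all positions. Each $\mathcal L_k$ depends only on the first $k$ entries of the tuple. The log-likelihood ratios have finite variance. So, with probability tending to one, the true tuple satisfies
\begin{equation}\label{typ}
|\log\mathcal L_k-n\iota_k|\le n^{3/4}\qquad\text{for all }k.
\end{equation}
The receiver looks for a tuple of length $j$ that has the given $f$ hashes and satisfies $\log\mathcal L_j\ge n\iota_j-n^{3/4}$. Under \eqref{typ} the true tuple qualifies.

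Consider candidates whose first wrong entry is $i+1\le f$. They exist only if $x_{i+1}>x_i$, and there are at most $2^Ne^{n\alpha_t(x_j-x_i)}$ of them. Given the output and the true codewords, the mean of $\mathcal L_j$ for such a candidate equals the true $\mathcal L_i$. Under \eqref{typ}, Markov's inequality shows that it passes the likelihood test with probability at most $e^{-n(\iota_j-\iota_i)+2n^{3/4}}$. Independently, it passes the hash test with probability at most $e^{-n\alpha_{t+1}(x'_f-x'_i)}$. By \eqref{rate}, the probability that any of these candidates passes both tests is at most
\[
2^N\exp\left(-n(\alpha_{t+1}-\alpha_t)(x_j-x_i)+2n^{3/4}\right)\longrightarrow0.
\]

\emph{Backward decoding.} When $x_f'=0$, each of $z_1',\ldots,z_f'$ has only one possible value. The receiver applies the one-slot decoder repeatedly, going back in time, and reads each packet at the slot of its admission. For fixed $t$ this involves finitely many decoding steps, so the conditional error probability tends to zero. Bounded convergence removes the conditioning on the states. This holds for every $\nu$ and $t$, so a diagonal argument gives codes with $\nu_n\to0$.
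\end{IEEEproof}

\end{document}
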